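# Byzantine-Robust Learning Without a Server on Adversarially Changing Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine-robust learning usually depends on a trusted server that hears from every worker. We show that the server can be removed on a bounded-degree expander network that the workers do not know and that the adversary rewires in every round. With an $\alpha$ fraction of the $m$ workers byzantine and arbitrarily placed, all but $O(\alpha m)$ workers recover the $b$-bit inputs of all but $O(\alpha m)$ workers. The protocol takes $O(\log^2 m)$ rounds and polynomial time, and it makes no cryptographic assumption. Each worker sends about $m^{1+\epsilon}b$ bits, while $\Omega(mb)$ bits are necessary. Every family of expanders tolerates a constant $\alpha$, and sufficiently strong expanders tolerate any $\alpha<\frac13$. As a consequence, distributionally robust training on such networks attains the optimal dimension-free error of the trusted-server model. On a fixed unknown expander we also obtain almost-everywhere byzantine agreement against linearly many faults in $O(m^{1+\epsilon})$ rounds of logarithmic bandwidth.

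## I. Introduction

A distributed learner must cope with test data that differ from its training data and with workers that lie. Zhou, Xu, Wang, and Tian [1] treat the two problems together. They train the Wasserstein-robust objective of [2] and let a server screen the gradients by norm, which tolerates a byzantine fraction below $\frac13$. Spectral aggregation rules achieve a smaller error, of order $\sigma\sqrt\alpha$, where $\sigma^2$ bounds the variance of the gradients in each single direction [3], [4].

These guarantees require one trusted machine with a direct link to every worker. Large peer-to-peer systems have no such machine. A worker has a few neighbors, those neighbors change, and nobody knows the whole graph. It is natural to ask whether the guarantees survive there.

Two obstacles stand in the way. First, typical routes in a bounded-degree graph have length $\Omega(\log m)$. Once $\alpha\gg1/\log m$, a typical route meets a byzantine worker, so forged copies of a message can far outnumber true ones. This led Augustine, Dufoulon, and Pandurangan [5] to conjecture that agreement with only local knowledge cannot tolerate $\omega(m/\log m)$ faults. Second, the known bounded-degree protocols for linearly many faults [6], [7] use routes planned on a fixed, known graph. Such routes are unavailable when the graph changes.

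**Our work.** We let forgeries spread and identify the true messages afterwards. Workers repeatedly publish short records that point to their neighbors' previous records. Each worker collects lists of $m^{1+\epsilon}$ records, most of which may be forged. The true records are distinguished by the fact that their pointers form an expander. We show that at some level of the history, the pointer graph can be pruned to bounded degree without damaging this expander. A convex program then lists candidates for it, and the worker's own record tells it which candidate to accept.

Our contributions are as follows.

1. We give an all-to-all exchange protocol for unknown, adaptively changing expanders. It tolerates linearly many byzantine workers, and its communication is optimal up to a factor $m^\epsilon$ (Theorem 2 and Corollary 1).
2. We obtain the order-optimal dimension-free learning error on these networks, for nonconvex and strongly convex objectives (Theorem 3).
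3. On a fixed unknown expander, we obtain almost-everywhere agreement in $O(m^{1+\epsilon})$ low-bandwidth rounds. On strong expanders this holds up to the classical threshold $\frac13$ (Theorem 4).

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, $J$ for the all-ones matrix, and $1_S$ for an indicator vector. A *$\nu$-expander* is an $m\times m$ doubly stochastic matrix $A$ with $\|A-J/m\|\le\nu$. It need not be symmetric.

## II. Related Work

### A. Robust Aggregation and Gossip

Spectral filtering comes from high-dimensional robust statistics [3]. We use the polynomial-time rule CAF of Allouah, Guerraoui, and Stephan [4, Proposition 4.1]. Given $g_1,\dots,g_m$ and an integer $\beta m<m/2$, its output $G$ satisfies

$$\|G-\bar g_I\|^2\le\frac{6\beta}{1-\beta}\Big(1+\frac{\beta}{1-2\beta}\Big)^2\|\mathrm{Cov}_I\|\tag{1}$$

for every set $I$ of $(1-\beta)m$ indices. Here $\bar g_I$ and $\mathrm{Cov}_I$ are the empirical mean and covariance over $I$.

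Robust gossip methods [8], [9] restrict the byzantine weight in each honest neighborhood. At bounded degree, a bounded number of well-placed faults violates this restriction. Penalty methods also cover time-varying graphs [10]. The error bounds in these works involve the full norm of gradient deviations, which can exceed the directional bound $\sigma$ by a factor $\sqrt d$ in dimension $d$.

### B. Almost-Everywhere Communication

Dwork, Peleg, Pippenger, and Upfal [11] introduced guarantees that hold for all but a few honest nodes. The closest results are listed below.

| Work | Network | Faults | Task and cost |
|---|---|---|---|
| Upfal [6] | fixed, known expander | $\Omega(m)$ | transmission, exponential computation |
| Bafna and Minzer [7] | fixed, known, specially built | $\Omega(m)$ | transmission, polylogarithmic work |
| Augustine et al. [12] | changing, unknown expander | $\sqrt m/\mathrm{polylog}\,m$ | agreement, polylogarithmic rounds |
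| Augustine et al. [5] | fixed, unknown expander | $o(m/\log m)$ | exchange in $\tilde O(m)$ and agreement in $\tilde O(m^2)$ low-bandwidth rounds |
| Theorem 2 | changing, unknown expander | $\Omega(m)$ | exchange, $m^{1+\epsilon}b$ bits per worker |
| Theorem 4 | fixed, unknown expander | $\Omega(m)$ | agreement, $m^{1+\epsilon}$ low-bandwidth rounds |

A second protocol in [5] reaches agreement in $\tilde O(m)$ rounds with $o(m/\log^2m)$ faults. Unlike [5], we assume that the workers are numbered $1,\dots,m$. The numbers carry no information about the graph. Theorem 4 shows that the barrier conjectured in [5] does not hold for numbered workers.

Several ingredients of our proof are classical: majority dynamics on expanders [11], sampling a few vectors to approximate an average (Maurey's argument), and trimmed-midpoint agreement [13]. The use of a random hash to select from a decoded list appears in [14]. Appendix A combines the duality proof of the dense model theorem [15] with a tensoring argument used for unique games [16], [17].

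## III. Expander Screening

Our main tool searches a large matrix of bounded degree for a hidden piece of an expander. The rest of the matrix is arbitrary. For a matrix $B$, let $\mathrm{row}_u(B)$ and $\mathrm{col}_w(B)$ denote its row and column sums.

**Algorithm 1: Expander Screening**

*Input:* constants $\delta\in(0,1)$ and $Q\ge1$, an integer $m$, and a nonnegative rational matrix $\Gamma$ whose row and column sums are at most $Q$.

1. Set $a=\delta/(Q+1)$, $\kappa=1/(a\delta^2)$, and $k=\lceil\kappa^2/a^2\rceil$.
2. Consider pairs of matrices $(B,\Lambda)$ with $0\le B\le\Gamma$ entrywise that satisfy
$$|x^\top(B-\Lambda)y|\le\frac a2\Big(\sum_ux_u^2(\mathrm{row}_u(B)+1)+\sum_wy_w^2(\mathrm{col}_w(B)+1)\Big)\quad\text{for all }x,y,\tag{2}$$
$$\|\Lambda_{\cdot w}\|\le\kappa(\mathrm{col}_w(B)+1)/\sqrt m\quad\text{for every column }w.\tag{3}$$
Find such a pair that maximizes the sum of the entries of $B$ to within $\delta/2$.
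3. Output the vectors $\frac{2m}{3k}(\Lambda_{\cdot w_1}+\dots+\Lambda_{\cdot w_k})$ for all $k$-tuples of columns.

**Theorem 1.** *Algorithm 1 runs in polynomial time. Let $S$ and $S'$ be any sets of rows and columns with $|S'|\ge2m/3$. Suppose that $\Gamma_{S,S'}$ is entrywise at most a submatrix of a $\nu$-expander, where $\nu\le\delta^4/(Q+1)^2$. Then:*

1. *The entries of $\Gamma-B$ on $S\times S'$ sum to at most $2\delta m$.*
2. *Some output $g$ satisfies $\|g-B\hat z\|\le2\delta\sqrt m$, where $\hat z=\frac{2m}{3|S'|}1_{S'}$.*

One matrix $B$ works for all such pairs $(S,S')$, however small they are relative to $\Gamma$. The proof is in Appendix A.

## IV. Problem Statement

**Basic setting.** Workers $1,\dots,m$ communicate in synchronous rounds. Each has a constant number $\Delta$ of input ports. In round $t$ the network is a $\nu$-expander $A_t$, and $\Delta A_t(i,j)$ of the ports of worker $i$ are connected to worker $j$. A port reveals its sender's number and message. An honest worker sends the same message to all its current neighbors. Workers know $m$ and the constants of the protocol, but not the graphs.

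**Byzantine attack.** The adversary has unlimited computing power and sees all states and all past random choices. It chooses every $A_t$ adaptively and may corrupt workers at any time. Let $\mathcal B$ be the set of workers it ever corrupts, and let $\mathcal M$ be the remaining, honest workers. We assume
$$|\mathcal B|\le\alpha m,\qquad 1/m\le\alpha\le\tfrac13-\gamma,$$
where $\alpha$ is known and $\gamma>0$ is a constant.

**Exchange goal.** Worker $j$ holds a string $x_j\in\{0,1\}^b$. Every worker must output a table with one guess for each $x_j$.

**Learning goal.** We minimize $F=\frac1m\sum_iF_i$, where $F_i$ is the loss on the uncorrupted data of worker $i$. In the distributionally robust setting of [1], [2], $F_i(\theta)$ is the average of $\sup_z\{f(\theta;z)-\lambda c(z,x)\}$ over that worker's samples $x$.

## V. Proposed Algorithm

Fix $\epsilon>0$. We may take $\gamma$ rational and $1/\epsilon$ integral. Set
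$$\eta=\frac\gamma{10},\quad\delta=10^{-5}\gamma^2,\quad Q=\frac{20}\delta,\quad\xi=\min\Big\{8\alpha,\frac\gamma{1000}\Big\},\quad\nu=\min\Big\{\frac{\delta^4}{(Q+1)^2},\frac{2^{-6/\epsilon}}{12}\Big\}.\tag{4}$$
Let $s$ be the least integer with $s\ge4$ and $(12\nu)^s\le1/m$. Put
$$N_0=4^{s+1}(2s+1)m,\qquad N_k=2^{\min(k,s)}N_0,\qquad N=N_s,\qquad\ell=\lceil\log_2N\rceil+3.$$
Then $N=O(m^{1+\epsilon/2}\log m)$. The exchange protocol has three components.

**Posting.** Each worker posts one string of a prescribed format. Posting has two stages.

*Spreading* lasts $2s+1$ rounds. Each worker holds nonnegative weights on strings. The weights are multiples of $1/N_0$ and sum to at most $1$. Initially its own string has weight $1$. In each round it sends its weights, averages those on its $\Delta$ ports, and rounds each weight down to a multiple of $1/N_0$. An invalid message counts as zero. At the end, its *list* consists of the strings of positive weight.

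*Keeping* continues until the exchange ends. In its $k$-th round, each worker sends its list and treats any received list longer than $N_{k-1}$ as empty. Its new list consists of the strings that appear on at least half of its ports. If there are more than $N_k$ such strings, it uses the empty list.

**Linking.** A *fingerprint* interprets a string as a polynomial over a finite field and evaluates it at a random *key*. Worker $i$ starts with the record $Y_i^0=(i,x_i)$. Its record $Y_i^r$ of level $r\ge1$ contains:

- its number $i$, called the *owner*, and a fresh key;
- a fingerprint of $Y_i^0$;
- one *pointer* for each port, consisting of the sender's number and a fingerprint of the level-$(r-1)$ record received there.

All records of one level have the same length. A malformed record is replaced by a default one.

**Algorithm 2: Exchange**

1. For $r=0,\dots,5\ell$:
   - Post $Y_i^r$ and finish its spreading stage.
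   - If $r<5\ell$, send $Y_i^r$ to the neighbors in one further round, called *link round $r+1$*. Then draw a key and form $Y_i^{r+1}$.
2. Decode the final lists as described next.

**Decoding.** Worker $v$ holds lists $\mathcal L_0,\dots,\mathcal L_{5\ell}$. A pointer in a level-$r$ record *resolves* to the first record of $\mathcal L_{r-1}$ with the stated owner and fingerprint, if there is one. Let $P_r(y,y')$ be the fraction of the $\Delta$ pointers of $y$ that resolve to $y'$.

1. *Prune.* Give each record of level $4\ell+1$ mass $1$, and define masses at lower levels by $\mu_{r-1}=P_r^\top\mu_r$. Let $\Gamma_r(y,y')=P_r(y,y')$ if $0<\mu_{r-1}(y')\le Q\mu_r(y)$, and $\Gamma_r(y,y')=0$ otherwise.

2. *List candidates.* For $\ell+3\le r\le4\ell$, run Algorithm 1 on $\Gamma_r$. For each output $g$, use linear programming to find, if possible, a vector $z\in[0,1]^{\mathcal L_{r-1}}$ with
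$$\sum_{y:\,g_y\ge2/3-3\eta}\big(\tfrac23-4\eta-(P_rz)_y\big)_+\le\delta m,\qquad\sum_{j=1}^m\big(V_j(z)-\tfrac23\big)_+\le\delta m.\tag{5}$$
Here $P_{r-1}^\top z$ assigns *votes* to the records of level $r-2$, and $V_j(z)$ is the total vote for records with owner $j$.

3. *Test.* For a candidate $(r,z)$, mark $y\in\mathcal L_r$ if $(P_rz)_y\ge\frac23-5\eta$. At each higher level, mark a record if more than half of its pointers resolve to marked records. Accept the candidate if $Y_v^{5\ell}$ is marked. Take any accepted candidate, and let $\omega(j)$ be a record with owner $j$ that has the most votes.

4. *Clean.* If $8\alpha<\gamma/1000$, repeat the following $\ell$ times, moving down one level each time. With $\omega$ at level $a$, call $y'$ *popular* if $\sum_{i:\,\omega(i)\ne\bot}P_a(\omega(i),y')\ge\frac12$. The new $\omega(j)$ is the popular record with owner $j$ if there is exactly one, and $\bot$ otherwise.

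5. *Read.* Resolve the level-$0$ fingerprint in $\omega(j)$ among the records of $\mathcal L_0$ with owner $j$. Output the string found there as the guess for $x_j$.

An undefined $\omega(j)$ is $\bot$, and an undefined guess is the zero string.

Training uses a constant number of exchanges per iteration. Put $\beta m=\lfloor(\alpha+3\xi)m\rfloor$.

**Algorithm 3: Training**

All workers start at $\theta_0$. In each iteration, every worker does the following.

1. Compute its local gradient and exchange it. Apply CAF to the table, and take a step of size $1/L_F$ against the result.
2. Exchange models and adopt the coordinate-wise median of the table.
3. Repeat $k_0$ times, for an absolute constant $k_0$: exchange models, discard the $\beta m$ largest and $\beta m$ smallest values in each coordinate, and adopt the midpoint of the remaining range.

In the learning analysis we treat real coordinates as fixed-length words and ignore rounding, as is customary.

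## VI. Convergence Analysis

### A. Preliminaries

We analyze a slightly stronger adversary. In each round $t$, it may also *jam* a set $X_t$ of at most $\delta\alpha m$ workers, replacing everything they receive, including sender numbers. This extension is used for Corollary 1.

If $A$ is a $\nu$-expander and $z\in[0,1]^m$ has mean $\bar z$, then $\|Az-\bar z\mathbf 1\|^2\le\nu^2\sum_jz_j$. Hence
$$\#\{i:|(Az)_i-\bar z|\ge t\}\le\frac{\nu^2}{t^2}\sum_jz_j.\tag{6}$$
Two consequences hold for both $A$ and $A^\top$.

- **(E1)** If $|Z|\le m/12$, then at most $144\nu^2|Z|\le|Z|/2$ indices have $(A1_Z)_i\ge\frac16$.
- **(E2)** If $|Z|\le(\frac13-\frac\gamma2)m$, then at most $\delta|Z|/2$ indices have $(A1_Z)_i>\frac13$.

Call $S\subseteq\mathcal M$ *$c$-large* if $|\mathcal M\setminus S|\le c\delta\alpha m$. By (E2), if $S$ is $4$-large, then at most $\delta\alpha m$ indices have $(A1_S)_i<\frac23$. Counting rounds from the start of an exchange, define
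$$\mathcal R_0=\mathcal M,\qquad\mathcal R_t=\{i\in\mathcal M\setminus X_t:(A_t1_{\mathcal R_{t-1}})_i\ge\tfrac23\}.$$
By induction, every $\mathcal R_t$ is $2$-large.

**Lemma 1.** *For each posting there is a $2$-large set $\mathcal P$ with the following property. At every time $t$ from the end of spreading onward, the list of every worker in $\mathcal R_t$ contains all strings posted by $\mathcal P$. It contains only strings that some honest worker held when spreading ended.*

The second assertion makes public keys safe to use: the strings that can compete with a record are fixed before the key is drawn.

Specifically, consider a currently uncorrupted worker that draws a key. Each string it fingerprints has at most $mN_0$ competitors, namely the other strings of that level held by then-uncorrupted workers when spreading ended. Two distinct strings of equal length collide with probability at most their number of field symbols divided by the field size. A union bound shows that field elements of $O(\log(mb/p))$ bits exclude all these collisions with probability at least $1-p$. **We assume this event from now on. The remaining analysis of the exchange is deterministic.**

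Let $\mathcal P^{(r)}$ be the set from Lemma 1 at level $r$. Let $A^{(r)}$ and $X^{(r)}$ be the network and the jammed set of link round $r$. Define
$$\mathcal K_0=\mathcal P^{(0)},\qquad\mathcal K_r=\{i\in\mathcal P^{(r)}\setminus X^{(r)}:(A^{(r)}1_{\mathcal K_{r-1}})_i\ge\tfrac23\}.$$
These sets are $4$-large, so each has more than $2m/3$ members. Call $Y_i^r$ *genuine* if $i\in\mathcal K_r$. Call $v$ a *good receiver* if it belongs to both $\mathcal K_{5\ell}$ and the final $\mathcal R_t$. At most $6\delta\alpha m\le\xi m$ honest workers are not good receivers.

The lists of a good receiver contain every genuine record. For $i\in\mathcal K_r$ and $j\in\mathcal K_{r-1}$, every pointer of $Y_i^r$ that names $j$ resolves to $Y_j^{r-1}$. Therefore
$$P_r(Y_i^r,Y_j^{r-1})=A^{(r)}(i,j).\tag{7}$$

**Lemma 2.** *Every $\Gamma_r$ has row and column sums at most $Q$. For a good receiver, there is an $r\in[\ell+3,4\ell]$ such that the entries of $P_r-\Gamma_r$ between genuine records sum to at most $2\delta m$.*

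**Lemma 3.** *A good receiver accepts at least one candidate. For every accepted candidate, the record $\omega(j)$ of step 3 is genuine for all but $2\delta m/\eta$ honest $j$.*

The lemmas are proved in Appendices B, C, and D.

### B. Main Theorems

#### 1) Exchange on changing networks

**Theorem 2.** *Fix $\gamma,\epsilon>0$ and $\Delta$, and let $\nu$ and $\xi\le8\alpha$ be given by (4). In the model of Section IV, the following holds with probability at least $1-p$. All but $\xi m$ honest workers finish Algorithm 2 with the correct input of all but $\xi m$ honest workers.*

*The algorithm takes $O(\log^2m)$ rounds and polynomial local time. Each honest worker sends $O\big(m^{1+\epsilon}(b+\log(1/p))\big)$ bits.*

Ramanujan graphs of sufficiently large constant degree meet the condition on $\nu$. Weaker expansion reduces the tolerated fraction to a smaller constant.

**Corollary 1.** *Suppose that each round's graph is undirected, has degree at most $\Delta_0$, and has at least $h|S|$ edges leaving each set $S$ with $|S|\le m/2$. There is a constant $C=C(\Delta_0,h,\epsilon)$ such that, whenever $C\alpha\le\frac14$, the conclusions of Theorem 2 hold with $\alpha$ replaced by $C\alpha$.*

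Both results are proved in Appendix E.

#### 2) Nonconvex and strongly convex learning

*Assumption 1.* Each $F_i$ is $L_F$-smooth, and $F^*=\inf F$ is finite. An honest worker computes $\nabla F_i$ with error at most $e$.

*Assumption 2.* For every $\theta$ and every unit vector $u$,
$$\frac1m\sum_i\langle u,\nabla F_i(\theta)-\nabla F(\theta)\rangle^2\le\sigma^2.$$

For a Wasserstein-robust objective that is bounded below, Assumptions 1–4 of [1] imply both assumptions. The error $e$ then comes from solving the inner maximization approximately.

**Theorem 3.** *Assume the setting of Theorem 2 and Assumptions 1 and 2, and put $E=\sigma\sqrt\alpha+e$. Run Algorithm 3 for $T$ iterations. With probability at least $1-(k_0+2)Tp$, there are points $\theta_0,\dots,\theta_T$ such that after iteration $t$, all but $\xi m$ honest workers hold a model within $E/L_F$ of $\theta_t$, and*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(\theta_t)\|^2\le\frac{2L_F(F(\theta_0)-F^*)}T+C_0E^2.$$
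*If $F$ is $\lambda_F$-strongly convex, then also*
$$F(\theta_T)-F^*\le\Big(1-\frac{\lambda_F}{L_F}\Big)^T(F(\theta_0)-F^*)+\frac{C_0E^2}{2\lambda_F}.$$
*Here $C_0$ is an absolute constant. In the setting of Corollary 1, the same holds with $\alpha$ replaced by $C\alpha$.*

The proof is in Appendix F.

#### 3) Exact agreement on a fixed network

**Theorem 4.** *Assume the setting of Theorem 2 or Corollary 1. Suppose that the graph is fixed and undirected, and that $\mathcal B$ is chosen in advance. Give each worker an input bit. There is a protocol after which, with high probability, all but $O(\alpha m+m/\log m)$ honest workers output the same bit, and this bit is the input of an honest worker. It takes $O(m^{1+\epsilon})$ rounds, with $O(\log m)$ bits per edge in each round.*

The proof is in Appendix G.

### C. Optimality and the Breakpoint

*Communication.* If the inputs are independent and uniform, recovering a $1-\xi$ fraction of them requires receiving $\Omega(mb)$ bits. Thus the exponent $1+\epsilon$ in Theorem 2 cannot be lowered below $1$.

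*Lost workers.* The adversary can surround $\Omega(\alpha m/\Delta)$ honest workers. At constant degree, a loss of order $\alpha m$ is unavoidable.

*Learning error.* The standard two-point argument applies even with a trusted server. Let $\alpha m$ be an integer. In one instance, every $F_i$ equals $\lambda_F\theta^2/2$. In another, $\alpha m$ byzantine workers have an extra term $\sigma\theta/\sqrt\alpha$ and conceal it. Both instances satisfy Assumption 2, they are indistinguishable, and their gradients differ by $\sigma\sqrt\alpha$. Every output therefore has squared gradient norm at least $\alpha\sigma^2/4$ in one of them.

*Breakpoint.* The threshold $\frac13$ in Theorem 4 matches the classical limit for agreement on a complete network [18]. We do not claim that it is optimal for exchange alone.

### D. Discussion

The results are asymptotic, and we report no simulations. The constants are large, and so is the exponent of the decoder's running time. Algorithm 3 delivers almost every gradient to almost every worker, so it uses much more bandwidth than gossip. The communication lower bound concerns exchange and does not rule out a cheaper learning protocol. On changing networks, the lost workers may differ between iterations, and the models agree only approximately.

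## VII. Conclusion

A constant fraction of byzantine workers can corrupt almost every route in a sparse network. The true messages can still be recovered at nearly optimal communication cost, even when the network is unknown and changes adversarially. Dimension-free robust learning therefore needs neither a trusted server nor a stable topology. Two questions remain open here: whether the factor $m^\epsilon$ is necessary, and whether exact agreement can be reached efficiently on changing networks with linearly many faults.

## Appendix A. Proof of Theorem 1

**Running time.** Constraint (2) is a linear matrix inequality, and (3) is a second-order cone constraint. Take as variables $\Lambda$ and the entries of $B$ on the support of $\Gamma$. The feasible set is bounded. It contains a ball around $(a\Gamma/(2Q),0)$ whose radius has polynomial bit length. The ellipsoid method therefore performs step 2 in polynomial time. Step 3 is polynomial because $k$ is constant.

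**A decomposition.** Put $t=a\delta$, so that $\nu\le t^2$. We claim that if $0\le H\le A$ for a $\nu$-expander $A$, then
$$H=\Lambda'+D,\qquad\|D\|\le t,\qquad\max_{i,j}|\Lambda'_{ij}|\le\frac1{2tm}.\tag{8}$$
The matrices with such a decomposition form a compact convex set. By separation, it suffices to prove that every matrix $M$ satisfies
$$\langle H,M\rangle\le t\|M\|_*+\frac1{2tm}\sum_{i,j}|M_{ij}|.\tag{9}$$

Using the singular value decomposition, write $M_{ij}=\langle u_i,w_j\rangle$ with $\sum\|u_i\|^2=\sum\|w_j\|^2=\|M\|_*$. Define
$$\tilde M_{ij}=\Big\langle\frac{u_i\otimes u_i}{\|u_i\|},\frac{w_j\otimes w_j}{\|w_j\|}\Big\rangle=\frac{M_{ij}^2}{\|u_i\|\|w_j\|},$$
with value zero if either vector vanishes. The new vectors have the same norms as the old ones, so $\|\tilde M\|_*\le\|M\|_*$. Also $\tilde M_{ij}\le|M_{ij}|$. By Cauchy–Schwarz,
$$\Big(\sum A_{ij}|M_{ij}|\Big)^2\le\Big(\sum A_{ij}\|u_i\|\|w_j\|\Big)\langle A,\tilde M\rangle\le\|M\|_*\Big(\nu\|M\|_*+\frac1m\sum|M_{ij}|\Big).$$
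The last expression is at most the square of the right side of (9). Since $\langle H,M\rangle\le\sum A_{ij}|M_{ij}|$, the claim follows.

**Part 1.** In the block $(\Gamma-B)_{S,S'}$, repeatedly delete any row or column whose current sum is below $\delta$. Suppose that a nonempty block $H$ survives. Apply (8) to $H$, and restrict $\Lambda'$ and $D$ to that block. The bounds in (8) are preserved.

All row and column sums of $H$ on the block are at least $\delta$. Consequently,
$$|x^\top Dy|\le\frac a2\Big(\sum_ux_u^2\,\mathrm{row}_u(H)+\sum_wy_w^2\,\mathrm{col}_w(H)\Big),\qquad\|\Lambda'_{\cdot w}\|\le\frac{\kappa\,\mathrm{col}_w(H)}{\sqrt m}.$$
Thus $(B+H,\Lambda+\Lambda')$ is feasible and improves the objective by at least $\delta$. This contradicts the accuracy of step 2. So everything is deleted. There are at most $2m$ deletions, and each removes less than $\delta$.

**Part 2.** By (2), $\|B-\Lambda\|\le a(Q+1)=\delta$. Hence $\|(B-\Lambda)\hat z\|\le\delta\sqrt m$. Choose $w_1,\dots,w_k$ independently and uniformly from $S'$. The corresponding output $g$ has mean $\Lambda\hat z$, and (3) gives
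$$\mathbb E\|g-\Lambda\hat z\|^2\le m\kappa^2(Q+1)^2/k\le\delta^2m.$$
Some tuple attains this bound, and the triangle inequality completes the proof. ∎

## Appendix B. Proof of Lemma 1

**Spreading.** Renumber the spreading rounds as $1,\dots,2s+1$, and put $X_0=\emptyset$. Define, backward in time,
$$\mathcal P_s=\mathcal M\setminus X_s,\qquad\mathcal P_{t-1}=\{j\in\mathcal M\setminus X_{t-1}:(A_t^\top1_{\mathcal P_t})_j\ge\tfrac23\}.$$
These sets are $2$-large. Take $\mathcal P=\mathcal P_0$, and fix $u\in\mathcal P$ and $v\in\mathcal R_{2s+1}$.

Run a random walk forward from $u$ for $s$ rounds, conditioning its $t$-th step to land in $\mathcal P_t$. Each transition probability is at most twice the corresponding entry of $A_t$. The law $q_t$ of the walk therefore satisfies
$$\|q_t\|\le2\|A_tq_{t-1}\|\le2/\sqrt m+2\nu\|q_{t-1}\|.$$
Since $(2\nu)^s\le1/m$, we get $\|q_s\|\le4/\sqrt m$.

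Similarly, walk backward from $v$ for $s$ rounds through the sets $\mathcal R_t$. This gives a law $q'$ on $\mathcal R_{s+1}$ with $\|q'\|\le4/\sqrt m$. The middle round joins the two walks:
$$q'^\top A_{s+1}q_s\ge\frac1m-\frac{16\nu}m\ge\frac1{2m}.$$

Let $H_t$ be $A_t$ with the rows in $\mathcal B\cup X_t$ and the columns in $\mathcal B$ set to zero. The walks use only entries that remain, so
$$(H_{2s+1}\cdots H_1)(v,u)\ge4^{-s}/(2m).$$
Let $w_t$ be the vector of weights that honest workers give to the string of $u$, with zeros on $\mathcal B$. Then $w_t\ge H_tw_{t-1}-\mathbf 1/N_0$ entrywise. Each $H_t$ is nonnegative with row sums at most $1$. Thus
$$w_{2s+1}(v)\ge\frac{4^{-s}}{2m}-\frac{2s+1}{N_0}>0.$$

**Keeping.** A string kept by $i\in\mathcal R_t$ arrives on at least half of its ports. At least one sixth of its ports therefore deliver the string from $\mathcal R_{t-1}$. By induction, an honest worker held the string when spreading ended.

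Call a string *common* if more than $m/12$ members of $\mathcal R_{2s+1}$ held it at that time. There are at most $12N_0$ common strings. For any other string, (E1) multiplies the number of holders in $\mathcal R_t$ by at most $144\nu^2$ per round. After $s$ rounds there are none.

No list overflows in the first $s$ keeping rounds, because at most $2N_{k-1}=N_k$ strings can appear on half of the ports. Afterwards, members of $\mathcal R_t$ keep only common strings, and $12N_0\le N$. So their lists never overflow. It follows that a string held by all of $\mathcal R_{t-1}$ is held by all of $\mathcal R_t$. ∎

## Appendix C. Proof of Lemma 2

The row sums of $\Gamma_r$ are at most $1$. For a nonzero column $y'$,
$$\sum_y\Gamma_r(y,y')\le\sum_yP_r(y,y')\frac{Q\mu_r(y)}{\mu_{r-1}(y')}=Q.$$

Equations (6) and (7) give the following fact.

$(*)$ If at least $cm$ genuine records of one level have mass at least $x$, then all but $4\nu^2m/c^2$ genuine records of the next lower level have mass at least $cx/2$.

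Let $q_a$ be the $\lceil m/2\rceil$-th largest mass of a genuine record of level $a$. Then $q_{4\ell+1}=1$. Total mass never increases, so $q_a\le N<2^\ell$ at every level.

Consider the $\ell$ values $a=4\ell+1,4\ell-2,\dots,\ell+4$. They cannot all satisfy $q_{a-3}>2q_a$. Take the first one with $q_{a-3}\le2q_a$, and put $q=q_a\ge1$ and $r=a-1$.

By $(*)$ with $c=\frac12$, all but $\delta m$ genuine records of level $r$ have mass at least $q/4$. Moreover, fewer than $\delta m$ genuine records of level $r-1$ have mass at least $5q/\delta$. Otherwise $(*)$ with $c=\delta$ would give $q_{a-3}\ge5q/2$.

Since $Q=20/\delta$, pruning retains every entry between genuine records outside these exceptional rows and columns. By (7), each exceptional row or column has sum at most $1$ within the genuine block. The total loss is at most $2\delta m$. ∎

## Appendix D. Proof of Lemma 3

**The test.** At least two thirds of the pointers of a genuine record resolve to genuine records. Above level $r$, a marked genuine record therefore has at least one sixth of its pointers on marked genuine records. The same statement holds with "unmarked" in both places. There are at least $\ell$ levels above $r$, so (E1) yields two implications.

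- If at most $m/12$ genuine records of level $r$ are unmarked, the candidate is accepted.
- If at most $m/12$ genuine records of level $r$ are marked, the candidate is rejected.

**Some candidate is accepted.** Take $r$ from Lemma 2. Apply Theorem 1 with $S$ and $S'$ the genuine records of levels $r$ and $r-1$. We identify $\hat z$ with a vector in $[0,1]^m$, whose mean is $\frac23$. Let $g$ be the output supplied by the theorem.

We first check that $\hat z$ satisfies (5). If $g_y\ge\frac23-3\eta$, then $P_r\ge B$ gives
$$\big(\tfrac23-4\eta-(P_r\hat z)_y\big)_+\le\big(g_y-(B\hat z)_y-\eta\big)_+\le\frac{(g_y-(B\hat z)_y)^2}{4\eta}.$$
The sum of these terms is at most $\delta^2m/\eta\le\delta m$. Genuine records name the true senders on their ports, so $V_j(\hat z)\le(A^{(r-1)\top}\hat z)_j$. By Cauchy–Schwarz, the second sum in (5) is at most $\nu m\le\delta m$.

The decoder therefore finds some feasible $z$. For $i\in\mathcal K_r$ and $y=Y_i^r$, the following inequalities hold in succession, each with the stated number of additional exceptions.

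| Inequality | Additional exceptions | Reason |
|---|---|---|
| $(P_r\hat z)_y\ge\frac23-\eta$ | $\nu^2m/\eta^2$ | (6) and (7) |
| $(B\hat z)_y\ge\frac23-2\eta$ | $4\delta m/\eta$ | Lemma 2 and Theorem 1(1) |
| $g_y\ge\frac23-3\eta$ | $4\delta^2m/\eta^2$ | Theorem 1(2) |
| $(P_rz)_y\ge\frac23-5\eta$ | $\delta m/\eta$ | (5) |

The exceptions total less than $m/12$, so this candidate is accepted.

**Every accepted candidate is accurate.** Let $(r,z)$ be accepted. Put $\zeta_j=z(Y_j^{r-1})$ for $j\in\mathcal K_{r-1}$, and $\zeta_j=0$ otherwise. For $i\in\mathcal K_r$,
$$(P_rz)(Y_i^r)\le\big(A^{(r)}(\zeta+1_{[m]\setminus\mathcal K_{r-1}})\big)_i.$$
The vector in the inner parentheses lies in $[0,1]^m$ and has mean at most $\bar\zeta+\frac13-10\eta+2\delta$.

More than $m/12$ genuine records are marked. At least one of them is not an exception to (6) with $t=\eta$. Hence
$$\tfrac23-5\eta\le\bar\zeta+\tfrac13-9\eta+2\delta,\qquad\text{so}\qquad\bar\zeta\ge\tfrac13+3\eta.$$

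For $j\in\mathcal K_{r-2}$, the genuine record receives a vote of at least $(A^{(r-1)\top}\zeta)_j$. This is at least $\frac13+2\eta$, apart from $\nu^2m/\eta^2$ exceptions. By (5), $V_j(z)\le\frac23+\eta$ apart from $\delta m/\eta$ exceptions. For every remaining $j\in\mathcal K_{r-2}$, the genuine record has a strict majority of the votes for owner $j$.

The number of honest indices excluded is at most $4\delta\alpha m+\nu^2m/\eta^2+\delta m/\eta\le2\delta m/\eta$. ∎

## Appendix E. Proofs of Theorem 2 and Corollary 1

Fix a good receiver. The reading step recovers $x_j$ whenever $\omega(j)$ is genuine and $j\in\mathcal K_0$. If $8\alpha\ge\gamma/1000$, Lemma 3 bounds the number of missed honest inputs by
$$(2\delta/\eta+2\delta\alpha)m\le\gamma m/1000=\xi m.$$

**Cleaning.** Suppose instead that $8\alpha<\gamma/1000$. At the current level $a$, let $Z\subseteq[m]$ be the set of indices whose $\omega$ is not genuine. Let $W$ consist of the honest indices in $Z$ with $\omega\ne\bot$. Put $\Phi=|Z|+4|W|$. Initially, $\Phi\le(\alpha+10\delta/\eta)m\le m/4$.

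Assume that $\Phi\le m/4$, and consider one step. Let $D$ be the set of honest indices with no popular genuine record at level $a-1$. For $j\in\mathcal K_{a-1}$, the genuine record has support at least $1-(A^{(a)\top}1_Z)_j$. By (6) with $t=\frac14$,
$$|D|\le16\nu^2|Z|+4\delta\alpha m\le|Z|/10+4\delta\alpha m.$$

Outside $D$, an honest index receives either its genuine record or $\bot$. Thus the new set $W'$ lies in $D$. Such an index receives $\bot$ only if it has a popular rival record. A rival with owner in $\mathcal K_{a-1}$ gets support only from indices in $\mathcal B\cup W$, so there are at most $2(\alpha m+|W|)$ popular rivals. Therefore
$$|Z'|\le3\alpha m+|D|+2|W|,\qquad\Phi'\le(3+20\delta)\alpha m+\Phi/2.$$

This preserves $\Phi\le m/4$. After $\ell$ steps,
$$\Phi\le(6+40\delta)\alpha m+\tfrac1{32}\le7\alpha m,$$
where we used $\alpha m\ge1$. Reading loses at most $2\delta\alpha m$ further inputs. The total is at most $8\alpha m=\xi m$.

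**Cost.** There are $O(\ell s)=O(\log^2m)$ rounds. In each round a worker sends $O(\ell)$ lists of at most $N$ entries. Each entry has $O(b+\log(m/p))$ bits. The bound on $N$ gives the stated communication cost. Decoding takes polynomial time by Theorem 1. This proves Theorem 2. ∎

**Proof of Corollary 1.** Add loops so that every worker has $2\Delta_0$ ports. The resulting walk is lazy, and Cheeger's inequality gives
$$\|A_t-J/m\|\le1-\frac{h^2}{8\Delta_0^2}.$$
Take $\gamma=\frac1{12}$. For a suitable constant $k$, the product of any $k$ consecutive matrices is a $\nu$-expander.

Simulate one round of this product by forwarding messages, with their senders' numbers, along all $k$-step walks. At most $(\Delta_0+1)^k\alpha m$ workers are endpoints of a walk that meets $\mathcal B$. Regard them as jammed. All other workers receive every message correctly. The analysis above now applies with $\alpha$ replaced by $C\alpha$, where $C=(\Delta_0+1)^k/\delta$. ∎

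## Appendix F. Proof of Theorem 3

Assume that every exchange succeeds. Note that $\beta\le25\alpha$ and $\beta<\frac13$. If $S\subseteq\mathcal M$ omits at most $2\xi m$ honest workers, then each good receiver's table contains at least $(1-\beta)m$ correct inputs from $S$. Below, $C_1,C_2,C_3$ are absolute constants.

Suppose inductively that all but $\xi m$ honest workers hold models within $E/L_F$ of $\theta_t$.

**Gradient step.** These workers send gradients $g_i$ with $\|g_i-\nabla F_i(\theta_t)\|\le2E$. For a good receiver, choose a set $I$ of exactly $(1-\beta)m$ such gradients that it received correctly. The deviations $\nabla F_i-\nabla F$ sum to zero. Assumption 2 and Cauchy–Schwarz therefore give
$$\|\mathrm{Cov}_I\|\le3\sigma^2+8E^2,\qquad\|\bar g_I-\nabla F(\theta_t)\|\le\frac{\sigma\sqrt\beta}{1-\beta}+2E.$$
By (1), the receiver's aggregate is within $C_1E$ of $\nabla F(\theta_t)$.

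Put $c=\theta_t-\nabla F(\theta_t)/L_F$. After the step, a set $S$ of all but $2\xi m$ honest workers holds models $y_j$ within $\rho=C_2E/L_F$ of $c$.

**Median step.** For coordinate $k$, let $s_k^2=\frac1m\sum_{j\in S}(y_{jk}-c_k)^2$. Then $\sum_ks_k^2\le\rho^2$. In a good receiver's table, at least $m/2$ entries are at least as far from $c_k$ as the median is. At least $m/6$ of them are correct entries from $S$. So the median is within $\sqrt6s_k$ of $c_k$.

All good receivers therefore land in one box, contained in the ball of radius $\sqrt6\rho$ about $c$.

**Midpoint steps.** Let $S$ now be the set of good receivers of the previous exchange. Suppose that its values in one coordinate lie in $[u,w]$ and have median $q$.

A good receiver has at most $\beta m$ entries outside $[u,w]$, so its trimmed range lies in $[u,w]$. It also has at least $|S|/2-\xi m>\beta m$ entries that are at most $q$, and as many that are at least $q$. Here we used $3\alpha+10\xi<1$. Thus its trimmed range contains $q$, and its midpoint lies in
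$$[(u+q)/2,\ (w+q)/2].$$
Each step consequently halves every side of the box.

Choose $k_0$ with $\sqrt6C_22^{-k_0}\le1$, and let $\theta_{t+1}$ be the center of the final box. This restores the induction hypothesis. It also gives
$$\theta_{t+1}=\theta_t-\frac1{L_F}\big(\nabla F(\theta_t)+d_t\big),\qquad\|d_t\|\le C_3E.$$

**Descent.** Smoothness yields
$$F(\theta_{t+1})\le F(\theta_t)-\frac{\|\nabla F(\theta_t)\|^2}{2L_F}+\frac{C_3^2E^2}{2L_F}.$$
Summing over $t$ proves the first bound. For the second, substitute $\|\nabla F\|^2\ge2\lambda_F(F-F^*)$ and iterate. ∎

## Appendix G. Proof of Theorem 4

We use the following result of King, Saia, Sanwalani, and Vee [19]. Fix a corrupted fraction below $\frac13$ and a static, full-information adversary. There is a known network of polylogarithmic degree and a protocol on it with these properties. It takes polylogarithmically many rounds, and each honest node sends polylogarithmically many bits. With high probability, a $1-O(1/\log m)$ fraction of the honest nodes agree on the input bit of an honest node.

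It remains to provide exact communication within one fixed set of workers.

**A fixed set of receivers.** The matrix $A$ is now fixed and symmetric. The jammed set $X$ is empty or, in the setting of Corollary 1, fixed. For $S_0\subseteq\mathcal M$, define its *core* as the limit of the decreasing sequence
$$S_{t+1}=\{i\in S_0:(A1_{S_t})_i\ge\tfrac23\}.$$
Let $\mathcal K$ be the core of $\mathcal M\setminus X$. It is $2$-large. By induction, it lies in every set $\mathcal R_t$, $\mathcal P_t$, and $\mathcal K_r$ of every exchange. Its members are therefore always good receivers.

**A fixed set of senders.** First exchange the workers' neighbor lists. Apart from at most $12\xi m$ honest indices $j$, the list of $j$ is wrong at no more than $m/12$ members of $\mathcal K$.

Next run $\ell$ rounds in which workers send their tables and adopt the entrywise majority. By (E1), every member of $\mathcal K$ then holds the correct list for each nonexceptional $j$.

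Let $S_0$ be the set of nonexceptional indices in $\mathcal K$, and let $\mathcal K^*$ be its core. The complement of $S_0$ has size at most $(\alpha+13\xi)m$. By (E2) and induction, the complement of $\mathcal K^*$ is at most $1+\delta$ times as large. Its size is therefore at most
$$(\alpha+14\xi)m\le(\tfrac13-\tfrac\gamma2)m.$$

**Exact delivery.** In later exchanges, replace the cleaning step by $\ell$ repetitions of the following rule. Each neighbor $i$ in the stored list of $j$, counted with multiplicity, votes for the record reached by the first pointer of $\omega(i)$ that names $j$. The new $\omega(j)$ is the record with more than half of these votes, or $\bot$ if there is none.

For $j\in\mathcal K^*$, the result is genuine unless at least one sixth of its neighbors are members of $\mathcal K^*$ whose $\omega$ is not genuine. Lemma 3 bounds the initial number of these members by $m/12$. By (E1), none remain after $\ell$ steps. Every member of $\mathcal K^*$ thus receives the exact input of every member of $\mathcal K^*$.

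**Agreement.** Simulate each round of [19] by one exchange, in which a worker's input consists of all its outgoing messages. Treat the complement of $\mathcal K^*$ as corrupted. This set is fixed before the simulated protocol draws any coins, so its guarantee applies.

Run the exchanges with exponent $\epsilon/2$ and inverse-polynomial $p$. Splitting all messages into $O(\log m)$-bit pieces gives $m^{1+\epsilon/2}\,\mathrm{polylog}\,m=O(m^{1+\epsilon})$ rounds. ∎

## References

[1] G. Zhou, P. Xu, Y. Wang, and Z. Tian, "Robust distributed learning against both distributional shifts and Byzantine attacks," arXiv preprint, 2022.

[2] A. Sinha, H. Namkoong, and J. Duchi, "Certifying some distributional robustness with principled adversarial training," ICLR, 2018.

[3] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart, "Being robust (in high dimensions) can be practical," ICML, 2017.

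[4] Y. Allouah, R. Guerraoui, and J. Stephan, "Towards trustworthy federated learning with untrusted participants," ICML, 2025; arXiv:2505.01874.

[5] J. Augustine, F. Dufoulon, and G. Pandurangan, "Fully-distributed Byzantine agreement in sparse networks," SODA, 2025; arXiv:2410.20865.

[6] E. Upfal, "Tolerating a linear number of faults in networks of bounded degree," Information and Computation, 1994.

[7] M. Bafna and D. Minzer, "Constant degree networks for almost-everywhere reliable transmission," STOC, 2025; arXiv:2501.00337.

[8] L. He, S. P. Karimireddy, and M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545, 2022.

[9] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," ICML, 2025.

[10] J. Peng, W. Li, and Q. Ling, "Byzantine-robust decentralized stochastic optimization over static and time-varying networks," Signal Processing, 2021.

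[11] C. Dwork, D. Peleg, N. Pippenger, and E. Upfal, "Fault tolerance in networks of bounded degree," SIAM Journal on Computing, 1988.

[12] J. Augustine, G. Pandurangan, and P. Robinson, "Fast Byzantine agreement in dynamic networks," PODC, 2013.

[13] D. Dolev, N. Lynch, S. Pinter, E. Stark, and W. Weihl, "Reaching approximate agreement in the presence of faults," Journal of the ACM, 1986.

[14] V. Guruswami, "List decoding with side information," CCC, 2003.

[15] O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan, "Dense subsets of pseudorandom sets," FOCS, 2008.

[16] S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani, and N. Vishnoi, "Unique games on expanding constraint graphs are easy," STOC, 2008.

[17] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," FOCS, 2011.

[18] M. Pease, R. Shostak, and L. Lamport, "Reaching agreement in the presence of faults," Journal of the ACM, 1980.

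[19] V. King, J. Saia, V. Sanwalani, and E. Vee, "Towards secure and scalable computation in peer-to-peer networks," FOCS, 2006.
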